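# Sharp limits on the gain of non-Gaussian beamforming under weak independent interference

Claude

*Autonomous unpublished manuscript*

**Keywords:** Magnetoencephalography; Non-Gaussian beamformer; LCMV; Fisher information; Kurtosis

## Abstract

Non-Gaussian beamformers use the full distribution of the data to improve on the linearly constrained minimum variance (LCMV) beamformer. We determine how large the improvement can be when the background consists of Gaussian noise and independent, individually weak sources. Fix $\kappa>-2$. Suppose that each interferer has excess kurtosis at most $\kappa$ and signal-to-noise ratio at most $\gamma\le1$, and that the total interference-to-noise ratio is at most $\Lambda$ in every direction, where $\Lambda\ge1$. Let $G$ be the supremum, over all such arrays and source distributions, of the factor by which a distortionless single-snapshot estimator reduces the mean squared error of LCMV. We prove that

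$$G-1\asymp\gamma+\frac{\Lambda}{\gamma}\exp\Big(-\frac{4\pi^2}{(\kappa+6)\gamma}\Big),$$

with constants depending only on $\kappa$. As $\gamma\to0$, we find the exact leading constant when $\gamma\log\Lambda\to0$, and also when the second term dominates. The possible improvement changes from vanishing to unbounded at $(\kappa+6)\gamma\log\Lambda=4\pi^2$. The upper bound holds for any numbers of sensors and sources. The matching examples use many sensors.

## Introduction

The LCMV beamformer (Van Veen et al., 1997) reconstructs a source from magnetoencephalography (MEG) data using only the covariance matrix. Mohseni et al. (2014) replaced the covariance by the whole probability density function (pdf) of the measurements. Their probability distribution (PD) beamformer outperformed LCMV in simulations, by a margin that grew with the kurtosis.

Their derivation treats the source at each voxel as weak compared with everything else. They also note that a superposition of many sources can look Gaussian. If every source is weak, how much is left for a non-Gaussian method to gain?

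The central limit theorem does not answer this question. A large array has many directions, and an estimator may pool small departures from Gaussianity across all of them. Earlier studies evaluate nonlinear filters for particular noise models (Chevalier et al., 2018; Tesch et al., 2019; Basu, 2026). Known Fisher information bounds for sums of random vectors use regularity such as a Poincaré inequality or a Stein kernel (Nourdin et al., 2013; Courtade et al., 2019; Maitre, 2026). A kurtosis bound provides neither.

Here we find the largest possible gain under a kurtosis bound alone. It has two components. One comes from skewness and is proportional to the strength of a single source. The other comes from sources whose values lie on a lattice. It is exponentially small, but is multiplied by the total interference power.

The **Methods** section defines the gain, shows that the PD beamformer with the exact pdf attains it, and states the main theorem. The **Extremal examples** section proves the lower bounds. The **Summary and discussion** section covers limitations and related work. The upper bounds are proved in the **Appendix**.

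## Methods

### Problem formulation

A snapshot from $N$ sensors is

$$\mathbf y=\mathbf fs+\boldsymbol\eta,\qquad \boldsymbol\eta=\mathbf A\mathbf x+\mathbf n=\sum_{i=1}^q\mathbf a_ix_i+\mathbf n. \tag{1}$$

Here $\mathbf f\ne0$ is the lead-field of the target, and $s,x_1,\dots,x_q,\mathbf n$ are independent with mean zero. The target has finite variance, each $x_i$ has variance one, and $\mathbf n\sim\mathcal N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ positive definite. Gaussian brain activity may be included in $\mathbf n$. We assume, for all $i$,

$$Ex_i^4-3\le\kappa,\qquad \mathbf a_i^T\boldsymbol\Sigma^{-1}\mathbf a_i\le\gamma,\qquad \mathbf A\mathbf A^T\preceq\Lambda\boldsymbol\Sigma. \tag{2}$$

The $x_i$ may have different distributions, and may be discrete. After whitening we take $\boldsymbol\Sigma=\mathbf I$.

An estimator is *distortionless* if $\hat s(\mathbf y+c\mathbf f)=\hat s(\mathbf y)+c$ for all real $c$. For a linear filter this is the usual unit-gain constraint. LCMV is the best linear distortionless estimator, and its mean squared error (MSE) is $1/\mathcal I_0$, where

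$$\mathcal I_0=\mathbf f^T\mathbf R^{-1}\mathbf f,\qquad \mathbf R=\mathbf I+\mathbf A\mathbf A^T.$$

The *gain* of a model is the MSE of LCMV divided by the least MSE of a distortionless estimator, which may use all the distributions in (1). Let $G(\gamma,\Lambda)$ be the supremum of the gain over all $N$, $q$, $\mathbf f$, $\mathbf A$ and distributions satisfying (2).

We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|$ for the Euclidean, Frobenius and $L^2$ norms. A *test function* is smooth and bounded, with bounded derivatives. Constants denoted by $C$ depend only on $\kappa$.

### The best distortionless beamformer

With the exact measurement pdf $g_{\mathbf y}$, the PD beamformer is

$$\hat s_{\rm PD}(\mathbf y)=\frac{\int s\,g_{\mathbf y}(\mathbf y-\mathbf fs)\,ds}{\int g_{\mathbf y}(\mathbf y-\mathbf fs)\,ds}.$$

Mohseni et al. use $g_{\mathbf y}$ as an approximation to the pdf of $\boldsymbol\eta$. For this estimator the substitution causes no error, and the result is the classical estimator of Pitman (1939).

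Let $S=E[\mathbf f^T\mathbf n\mid\boldsymbol\eta]$ be the score in the direction $\mathbf f$. Among square-integrable functions of $\boldsymbol\eta$, it is characterised by $E[S\varphi(\boldsymbol\eta)]=E\,\partial_{\mathbf f}\varphi(\boldsymbol\eta)$ for all test functions. The Fisher information is $\mathcal I=ES^2$.

**Proposition 1.** *In model (1), $\hat s_{\rm PD}$ has the least MSE among distortionless estimators. Its gain is at most $\mathcal I/\mathcal I_0$.*

**Proof.** Take $\mathbf w$ with $\mathbf w^T\mathbf f=1$, and put $\mathbf z=\mathbf y-\mathbf f\mathbf w^T\mathbf y=\boldsymbol\eta-\mathbf f\mathbf w^T\boldsymbol\eta$. Distortionless estimators have the form $\mathbf w^T\mathbf y-h(\mathbf z)$, with error $\mathbf w^T\boldsymbol\eta-h(\mathbf z)$. The best choice is $h=E[\mathbf w^T\boldsymbol\eta\mid\mathbf z]$. A change of variable gives $\hat s_{\rm PD}=\mathbf w^T\mathbf y-E[\mathbf w^T\mathbf y\mid\mathbf z]$, which is this choice because $E[s\mid\mathbf z]=0$.

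Also $E[S\mid\mathbf z]=0$ and $E[S\,\mathbf w^T\boldsymbol\eta]=1$. By Cauchy–Schwarz, every distortionless estimator has MSE at least $1/\mathcal I$. ■

### The largest possible gain

For $v>0$ define

$$\omega_v^2=\frac{4\pi^2}{(\kappa+6)v},\qquad \varepsilon(v)=2\omega_v^2e^{-\omega_v^2}.$$

**Theorem 1.** *Fix $\kappa>-2$, and let $0<\gamma\le1\le\Lambda$.*

*(i) There are positive constants $c_\kappa,C_\kappa$ such that*

$$c_\kappa\big(\gamma+\Lambda\varepsilon(\gamma)\big)\le G(\gamma,\Lambda)-1\le C_\kappa\big(\gamma+\Lambda\varepsilon(\gamma)\big).$$

*(ii) If $\gamma\to0$ and $\gamma\log\Lambda\to0$, then*

$$G(\gamma,\Lambda)-1\sim\frac{\kappa+2}{8}\,\frac{\Lambda}{1+\Lambda}\,\gamma.$$

*(iii) If $\gamma\to0$ and $\Lambda\varepsilon(\gamma)/\gamma\to\infty$, then $G(\gamma,\Lambda)-1\sim\Lambda\varepsilon(\gamma)$.*

*The same statements hold for the supremum of $\mathcal I/\mathcal I_0$.*

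In particular, suppose that $\gamma\to0$ and $(\kappa+6)\gamma\log\Lambda\to\tau$. Then $G\to1$ if $\tau<4\pi^2$, and $G\to\infty$ if $\tau>4\pi^2$.

Since $\mathbf f$ is arbitrary, the theorem also bounds the whole Fisher information matrix of $\boldsymbol\eta$:

$$\mathbf R^{-1}\preceq\mathbf J(\boldsymbol\eta)\preceq\big[1+C_\kappa(\gamma+\Lambda\varepsilon(\gamma))\big]\mathbf R^{-1}.$$

### Extension to the null-beamformer

Add to (1) further sources, of any strength and possibly correlated with the target, but jointly with it independent of $\boldsymbol\eta$. Suppose their lead-fields span a known subspace that does not contain $\mathbf f$. An estimator *nulls* them if it is unchanged by adding any vector of this subspace to $\mathbf y$.

Such an estimator depends only on the projection of the whitened data onto the orthogonal complement. The projected model still satisfies (2), and its LCMV beamformer is the null-beamformer. Hence $G$ also bounds the gain of every distortionless nulling estimator over the null-beamformer. This covers the marginal distribution beamformer of Mohseni et al. with the exact pdf.

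## Extremal examples

Both examples use the standardised two-point distribution with probabilities $p$ and $1-p$, where $p(1-p)=1/(\kappa+6)$. It has excess kurtosis $\kappa$ and squared skewness $\kappa+2$, and its two values are $\sqrt{\kappa+6}$ apart. We take $\mathbf f=N^{-1/2}(1,\dots,1)^T$, write $\mathbf e_j$ for the coordinate vectors, and let $N\to\infty$ with $\gamma$ and $\Lambda$ fixed.

### Impact of skewness

Let $m=\lfloor1/\gamma\rfloor+1$ and $\mathbf K=\mathbf I+(\sqrt\Lambda-1)\mathbf f\mathbf f^T$. For each $j\le N$, take $m$ sources with lead-field $\mathbf K\mathbf e_j/\sqrt m$. Then $\mathbf A\mathbf A^T=\mathbf K^2\preceq\Lambda\mathbf I$. Each lead-field has squared norm $(1+(\Lambda-1)/N)/m$, which is at most $\gamma$ for large $N$.

We have $\boldsymbol\eta=\mathbf K\mathbf u+\mathbf n$, where the $u_j$ are independent and identically distributed with variance one, squared third moment $(\kappa+2)/m$ and fourth cumulant $\kappa/m$. LCMV is $\mathbf f^T\mathbf y$. Its error is $N^{-1/2}\sum_j(\sqrt\Lambda u_j+n_j)$, with variance $1+\Lambda$.

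The statistic

$$V=\frac{|(\mathbf I-\mathbf f\mathbf f^T)\mathbf y|^2-2(N-1)}{\sqrt N}$$

is unchanged by shifts along $\mathbf f$. It equals $N^{-1/2}\sum_j((u_j+n_j)^2-2)$ up to a term that tends to zero in $L^2$. Its variance therefore tends to $8+\kappa/m$, and its covariance with the LCMV error tends to $\sqrt\Lambda\,Eu_1^3$.

Subtracting the best multiple of $V$ from LCMV gives gain $1/(1-\varrho^2)\ge1+\varrho^2$, where $\varrho$ is the correlation between $V$ and the error. Thus

$$G-1\ge\frac{\Lambda}{1+\Lambda}\,\frac{\kappa+2}{8m+\kappa}. \tag{3}$$

### Impact of lattice structure

Now let $m=\lfloor\Lambda/\gamma\rfloor$, $\lambda=m\gamma$ and $\omega=\omega_\gamma$. For each $j$, take $m$ sources with lead-field $\sqrt\gamma\,\mathbf e_j$. Then (2) holds and $\eta_j=u_j+n_j$, where $u_j$ has variance $\lambda$ and lies in a fixed coset $u_*+(2\pi/\omega)\mathbb Z$. LCMV is again $\mathbf f^T\mathbf y$, with MSE $1+\lambda$.

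Let a bar denote the average over sensors, put $b=E[\omega\cos\omega n_1]=\omega e^{-\omega^2/2}$, and define the distortionless estimator

$$\hat s=\mathbf f^T\mathbf y+\frac{\nu}{b\sqrt N}\sum_{j=1}^N\sin\omega(y_j-\bar y-u_*).$$

The $j$th summand equals $\sin\omega(n_j-\bar\eta)$. Expand it to first order in $\bar\eta$. We have $\sqrt N\bar\eta^2\to0$ in $L^2$ and $N^{-1}\sum_j\omega\cos\omega n_j\to b$ in $L^4$, while $\sqrt N\bar\eta$ is bounded in $L^4$. Hence, up to a term that tends to zero in $L^2$,

$$\hat s-s=\frac1{\sqrt N}\sum_j\Big[n_j+(1-\nu)u_j+\nu\Big(\frac{\sin\omega n_j}{b}-n_j\Big)\Big].$$

The three terms in the bracket are uncorrelated, since $E[n_j\sin\omega n_j]=b$. Put

$$\sigma^2=\frac{E\sin^2\omega n_1}{b^2}=\frac{\sinh(\omega^2)}{\omega^2}\le\frac1{\varepsilon(\gamma)}.$$

The MSE tends to $1+(1-\nu)^2\lambda+\nu^2(\sigma^2-1)$. Minimising over $\nu$ gives

$$G-1\ge\frac{\lambda^2}{(1+\lambda)\sigma^2-1}\ge\frac{\lambda^2}{1+\lambda}\,\varepsilon(\gamma). \tag{4}$$

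Since $\lambda\ge\Lambda/2\ge1/2$, (3) and (4) prove the lower bound in Theorem 1(i). Equation (3) proves the lower bound in (ii). In (iii) we have $\Lambda\to\infty$ and $\lambda\sim\Lambda$, so (4) proves that lower bound too.

## Summary and discussion

Theorem 1 limits what a better density estimate can achieve under (2), since it applies even when the pdf is known exactly.

To indicate the scale, take $\kappa=3$, the kurtosis of a Laplace source. For $\gamma=0.1$, the expression in (ii) corresponds to at most about 0.26 dB, and $\Lambda\varepsilon(\gamma)$ reaches one only at $\Lambda\approx171$ dB. These are leading-order values, not certified numerical bounds. For $\gamma=1$ and $\Lambda=1000$, by contrast, (4) proves that gains above 20 dB occur.

Assumption (2) measures each source against the Gaussian part of the background. Measuring it against interference plus noise, as Mohseni et al. do, imposes no limit on the gain. In the second example, fix $\gamma$ and let $\Lambda\to\infty$. Then $\mathbf a_i^T\mathbf R^{-1}\mathbf a_i=\gamma/(1+\lambda)\to0$, and the excess kurtosis of every $\eta_j$ tends to zero. Nevertheless the gain is unbounded for large arrays.

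The theorem concerns distortionless time-series estimates from one snapshot. It does not cover power maps, informative priors on the target, temporal modelling or dependent interferers. Its upper bounds apply to every array satisfying (2), but a particular MEG helmet need not attain them. Between regimes (ii) and (iii), we determine $G-1$ only up to constant factors.

### Comparison with related work

The closest work is that of Basu (2026), who calls $\mathcal I/\mathcal I_0$ the advantage ceiling. He evaluates it for astronomical noise models, and gives a cumulant expansion and a bound obtained by revealing the interference. In our model, revealing the interference gives the uniform bound $1+\Lambda$. Theorem 1 gives the correct order of the supremum over the class (2).

Johnson and Barron (2004) obtained the $1/n$ rate for the Fisher information of a sum of $n$ independent copies under a Poincaré inequality. Maitre (2026) proved a dimension-free version for the trace of the information matrix. Eskenazis and Gavalakis (2023) treat the matrix itself for Gaussian mixtures. Nourdin et al. (2013) and Courtade et al. (2019) treat Gaussian-smoothed sums using Stein kernels, and our representation of the score follows that approach. These hypotheses exclude the two-point sources that are extremal here. Lemma 2 below replaces the Stein kernel by an identity that needs only four moments and has a sharp exponential remainder.

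Both mechanisms in the examples have precedents. Squared skewness is the leading term in the scalar expansion of Bobkov et al. (2014). Polynomial lower bounds on Fisher information go back to Jarrett (1984); see also Brazitikos et al. (2026). Bobkov and Marsiglietti (2019) showed that lattice structure can survive smoothing and obstruct the entropic central limit theorem. Our contribution is the converse: no choice of distributions, dimension or lead-fields beats these two mechanisms, in the senses stated in Theorem 1.

## Appendix

Appendix A proves a discrete Poincaré inequality, and Appendix B uses it to treat one source. Appendix C proves the upper bounds in Theorem 1(i) and (iii), and Appendix D proves the one in (ii). Throughout, $Z$ is standard normal with pdf $g$.

### A. A Poincaré inequality on lattice cosets

The following is a standard argument of Hardy type.

**Lemma 1.** *For $0<|d|\le1$ and bounded measurable $\psi$,*

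$$\big\|\psi(Z)-E[\psi(Z)\mid Z\bmod d]\big\|\le\frac6{|d|}\,\|\psi(Z+d)-\psi(Z)\|.$$

**Proof.** Let $\delta=|d|$ and $z\in[-\delta/2,\delta/2)$. Put $g_l=g(z+l\delta)$ and $u_l=\psi(z+l\delta)-\psi(z)$. For $l\ge1$,

$$\sum_{m\ge l}g_m\le g_l\sum_{m\ge0}e^{-m^2\delta^2/2}\le3g_l/\delta.$$

Summation by parts and $u_l^2-u_{l-1}^2\le2|u_l||u_l-u_{l-1}|$ give

$$\sum_{l\ge1}g_lu_l^2\le\frac6\delta\sum_{l\ge1}g_l|u_l||u_l-u_{l-1}|.$$

By Cauchy–Schwarz, the left side is at most $36\delta^{-2}\sum_{l\ge1}g_l(u_l-u_{l-1})^2$. Here $g_l=\min(g_l,g_{l-1})$. Argue symmetrically for $l\le-1$ and integrate over $z$. The squared distance from $\psi(Z)$ to the $d$-periodic functions is then at most

$$36\delta^{-2}\int\min\{g(z),g(z+\delta)\}\,(\psi(z+\delta)-\psi(z))^2\,dz.$$

This implies the claim for either sign of $d$. ■

### B. An integration by parts formula for one weak source

**Lemma 2.** *Let $B\ge1$ and $\theta>0$. There is $v_0=v_0(\kappa,B,\theta)>0$ with the following property. Let $X$ be independent of $Z$, with mean zero, variance $v\in(0,v_0]$ and $EX^4\le(\kappa+3)v^2$. Put $c=EX^3/(2v)$. Then there are $\xi=\xi(X,Z)$ and $r=r(Z)$ such that, for every test function $\varphi$,*

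$$v\,E\varphi'(X+Z)=E[(X-cXZ+\xi+r)\,\varphi(X+Z)]. \tag{5}$$

*They satisfy $E[\xi\mid Z]=0$, $Er=0$ and*

$$\|\xi\|\le\alpha v,\qquad \|r\|^2\le e^{10\theta}v^2\varepsilon(v),\qquad \alpha=\frac CB+\frac{C_B}{\sqrt\theta},$$

*where $C_B$ depends only on $\kappa$ and $B$.*

**Proof.** Write $\omega=\omega_v$. All $o(\cdot)$ terms refer to $v\to0$ with $\kappa,B,\theta$ fixed, uniformly over the distribution of $X$. Cauchy–Schwarz applied to $E[X(X^2-v)]$ gives $c^2\le(\kappa+2)v/4$.

Put $\Phi=\varphi(X+Z)$ and $F(x)=E\varphi(x+Z)$. Gaussian integration by parts gives

$$vE\varphi'(X+Z)-E[(X-cXZ)\Phi]=E[((v+cX)Z-X)\Phi]=L(F),$$

where $L(F)=E[(v+cX)F'(X)-XF(X)]$. The functional $L$ vanishes on $1$, $x$ and $x^2$. We must write $L(F)$ as $E[(\xi+r)\Phi]$.

*Step 1: removing the tail.* We use

$$E\big[|X|^m1_{|X|>B}\big]\le(\kappa+3)v^2B^{m-4},\qquad0\le m\le4. \tag{6}$$

Let $\tau(x,z)=((v+cx)z-x)1_{|x|>B}$, and write $E\tau(X,z)=\tau_1z-\tau_0$. Then $|\tau_0|+|\tau_1|\le Cv^2$. With $p=P(|X|\le B)\ge1/2$, define

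$$\xi_0=\tau(X,Z)-p^{-1}(\tau_1Z-\tau_0)1_{|X|\le B}.$$

We have $E[\xi_0\mid Z]=0$ and $\|\xi_0\|\le3\|\tau(X,Z)\|\le Cv/B$. Moreover $L(F)=E[\xi_0\Phi]+L_0(F)$, where

$$L_0(F)=E\Big[\big\{(v+cX+\tau_1/p)F'(X)-(X+\tau_0/p)F(X)\big\}1_{|X|\le B}\Big].$$

Note that $L_0(1)=0$. By (6), $L_0$ is $O(v^2)$ on $x$ and $x^2$. Expand a general smooth $F$ to second order at zero. The remainder is $O(|x|^3)$ and its derivative is $O(x^2)$. Since $vEX^2$, $|c|E|X|^3$ and $EX^4$ are all $O(v^2)$, we obtain

$$|L_0(F)|\le Cv^2\max_{0\le m\le3}\ \sup_{|x|\le B}|F^{(m)}(x)|. \tag{7}$$

Let $\chi(t)=Ee^{\mathrm itX}$ and $\hat L(t)=L_0(e^{\mathrm it\,\cdot})$. Again by (6),

$$\hat L(t)=\mathrm itv\chi(t)-(1-\mathrm ict)E[Xe^{\mathrm itX}]+O(v^2(1+|t|)). \tag{8}$$

Since $X$ is centred, $|E[Xe^{\mathrm itX}]|^2\le v(1-|\chi(t)|^2)$. In particular,

$$|\hat L(t)|\le Cv|t|\qquad\text{for }|t|\ge\omega/2. \tag{9}$$

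*Step 2: finding close pairs of values.* Let $X'$ be an independent copy of $X$, and let $D=X'-X$. Let $P^*$ be the law of $(X,X')$ reweighted by $D^2/(2v)$, as in the zero-bias construction of Goldstein and Reinert (1997). Put

$$Y=\frac{D^2}{(\kappa+6)v},\qquad t=\frac{2\pi}{|D|}=\frac\omega{\sqrt Y},\qquad \beta=e^{\pi^2\theta/2}\,v\omega e^{-\omega^2/2}.$$

The identity $ED^4=2EX^4+6v^2$ gives $E^*Y\le1$. This is where the constant $\kappa+6$ enters.

We claim that there is a set $\mathcal E$ of pairs, with $P^*(\mathcal E)\ge\theta v/2$, on which $|X|\le v^{1/8}$, $0<|D|\le1$, and uniformly

$$t^2\ge\omega^2-\pi^2\theta,\qquad |\hat L(t)|e^{-t^2/2}\le(1+o(1))\beta. \tag{10}$$

Pairs with $Y\le1-\sqrt v$ satisfy (10). Indeed, for them $t^2\ge\omega^2+\omega^2\sqrt v$ and $\omega^2\sqrt v\to\infty$, so (9) suffices. If these pairs have $P^*$-probability at least $\theta v$, let $\mathcal E_0$ be the set of them.

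Otherwise let $\mathcal E_0=\{Y\le1+\theta v\}$. By Markov's inequality, $P^*(\mathcal E_0)\ge\theta v/(1+\theta v)$. On this set $t^2\ge\omega^2(1-\theta v)\ge\omega^2-\pi^2\theta$. It remains to check the second part of (10) when $1-\sqrt v<Y\le1+\theta v$, so that $t=(1+o(1))\omega$.

In the present case,

$$E^*|Y-1|\le2E^*(1-Y)_+\le2(\sqrt v+\theta v).$$

Hence, for every deterministic frequency $t_0=(1+o(1))\omega$,

$$1-|\chi(t_0)|^2=E[1-\cos t_0D]=vt_0^2\,E^*\operatorname{sinc}^2\!\big(\pi\sqrt Y\,t_0/\omega\big)=o(1),$$

where $\operatorname{sinc}u=\sin u/u$. Since $|ct_0|=O(1)$ and $\sqrt v=O(v\omega)$, (8) gives $|\hat L(t_0)|\le(1+o(1))v\omega$. This proves (10).

In either case, put $\mathcal E=\mathcal E_0\cap\{|X|\le v^{1/8},\,D\ne0\}$. On $\mathcal E_0$ the weight $D^2/(2v)$ is at most $\kappa+6$, and $P(|X|>v^{1/8})\le Cv^{3/2}$. Thus $P^*(\mathcal E)\ge\theta v/2$ for small $v$, proving the claim.

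*Step 3: a bound from each pair.* Put $k(y)=L_0(g(y-\cdot))$. This is a Schwartz function with Fourier transform $\hat L(t)e^{-t^2/2}$, and $L_0(F)=\int k\varphi$.

Fix $(x,x')\in\mathcal E$. Let $d=x'-x$, $t=2\pi/|d|$ and $h(z)=k(x+z)/g(z)$. Then $L_0(F)=E[h(Z)\varphi(x+Z)]$. By (7),

$$|h(z)|\le C_Bv^2(1+|z|^3)e^{(B+1)|z|},$$

so $\|h(Z)\|\le C_Bv^2$. Let $\bar h(Z)=E[h(Z)\mid Z\bmod d]$. Lemma 1 gives

$$|L_0(F)|\le\frac{C_Bv^2}{|d|}\|\varphi(x'+Z)-\varphi(x+Z)\|+\big|E[\bar h(Z)\varphi(x+Z)]\big|. \tag{11}$$

By Poisson summation,

$$\bar h(z)=\frac{\sum_lk(x+z+ld)}{\sum_lg(z+ld)}=\frac{\sum_{m\in\mathbb Z}\hat L(mt)e^{-m^2t^2/2}e^{-\mathrm imt(x+z)}}{\sum_{m\in\mathbb Z}e^{-m^2t^2/2}e^{-\mathrm imtz}}.$$

The last denominator is $1+o(1)$. In the numerator, the term $m=0$ vanishes, and the terms with $|m|\ge2$ total $o(\beta)$ by (9) and (10). Therefore, uniformly in $z$,

$$\bar h(z)=2\beta'\cos t(z-z_0)+o(\beta)$$

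for some $z_0$ and some $\beta'\in[0,\beta]$.

Use Cauchy–Schwarz and the identity $g(z)^2/g(z+x)=e^{x^2}g(z-x)$. Since $x\to0$ and $t\to\infty$,

$$\big|E[\bar h(Z)\varphi(x+Z)]\big|^2\le e^{x^2}E[\bar h(Z+x)^2]\,\|\varphi(Z)\|^2\le(2+o(1))\beta^2\|\varphi(Z)\|^2.$$

Jensen's inequality gives $Eg(y-X)\ge e^{-v/2}g(y)$, so $\|\varphi(Z)\|^2\le e^{v/2}\|\Phi\|^2$. Also $2\beta^2=e^{\pi^2\theta}v^2\varepsilon(v)$ and $\pi^2<10$. For small $v$, the last term of (11) is thus at most $b\|\Phi\|$, where $b=e^{5\theta}v\sqrt{\varepsilon(v)}$.

*Step 4: averaging and duality.* Let $\Pi$ be the orthogonal projection $\Pi\Phi=\Phi-E[\Phi\mid Z]$. The weight in $P^*$ cancels the factor $d^{-2}$, so the $P^*(\cdot\mid\mathcal E)$-average of $d^{-2}\|\varphi(x'+Z)-\varphi(x+Z)\|^2$ is at most

$$\frac{E(\varphi(X'+Z)-\varphi(X+Z))^2}{2vP^*(\mathcal E)}\le\frac{2\|\Pi\Phi\|^2}{\theta v^2}.$$

Averaging (11) gives

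$$|L_0(F)|\le C_Bv\theta^{-1/2}\|\Pi\Phi\|+b\|\Phi\|.$$

Apply the Hahn–Banach theorem to the subspace of pairs $(\Pi\Phi,\Phi)$ in $L^2\oplus L^2$, with the norm on the right. There are functions $h_1,h_2$ of $(X,Z)$ such that

$$L_0(F)=E[(\Pi h_1+h_2)\Phi],\qquad\|h_1\|\le C_Bv\theta^{-1/2},\qquad\|h_2\|\le b.$$

Take $\xi=\xi_0+\Pi h_1+\Pi h_2$ and $r=E[h_2\mid Z]$. The norm bounds follow because $b\le v/B$ for small $v$. Taking $\varphi=1$ in (5) gives $Er=0$. ■

### C. Upper bounds for an arbitrary array

Discard zero columns of $\mathbf A$, and put $\mu_i=Ex_i^3$, so that $\mu_i^2\le\kappa+2$. Say that a family of random variables $(p_i)$ *has bound* $b$ if $\|\sum_iu_ip_i\|\le b|\mathbf u|$ for every vector $\mathbf u$. By duality, this implies $\sum_i(E[p_i\Phi])^2\le b^2\|\Phi\|^2$ for every $\Phi\in L^2$.

**Lemma 3.** *Assume (2) with $\gamma\le\gamma_0(\kappa,B,\theta)$. There are variables*

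$$\rho_i=x_i-\tfrac12\mu_ix_i\,\mathbf a_i^T\mathbf n+\xi_i(x_i,\mathbf n)+r_i(\mathbf n),\qquad E[\xi_i\mid\mathbf n]=0,$$

*such that $E\,\partial_{\mathbf a_i}\varphi(\boldsymbol\eta)=E[\rho_i\varphi(\boldsymbol\eta)]$ for all test functions, also conditionally on $(x_l)_{l\ne i}$. The families $(\frac12\mu_ix_i\mathbf a_i^T\mathbf n)$, $(\xi_i)$ and $(r_i)$ have the respective bounds*

$$\tfrac12\sqrt{(\kappa+2)\gamma},\qquad\alpha\sqrt\gamma,\qquad e^{5\theta}\sqrt{\Lambda\varepsilon(\gamma)}.$$

**Proof.** Choose $\gamma_0\le v_0$ so that $\varepsilon$ is increasing on $(0,\gamma_0]$. Condition on the other sources and on the component of $\mathbf n$ orthogonal to $\mathbf a_i$. Apply Lemma 2 to $X=|\mathbf a_i|x_i$ and $Z_i=\mathbf a_i^T\mathbf n/|\mathbf a_i|$, and divide (5) by $|\mathbf a_i|$. This gives the identity.

Given $\mathbf n$, the members of each of the first two families are independent and centred. They are therefore orthogonal, which gives the first two bounds.

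For the third, expand in orthonormal Hermite polynomials:

$$r_i=|\mathbf a_i|\sum_{m\ge1}r_{im}H_m(Z_i),\qquad\sum_mr_{im}^2\le e^{10\theta}\varepsilon(\gamma).$$

Put $\Gamma_{il}=E[Z_iZ_l]$. Different degrees are orthogonal, and $E[H_m(Z_i)H_m(Z_l)]=\Gamma_{il}^m$. The matrix $(|\mathbf a_i||\mathbf a_l|\Gamma_{il}^m)$ is the entrywise product of $\mathbf A^T\mathbf A$ and the correlation matrix $(\Gamma_{il}^{m-1})$. Since $\Lambda\mathbf I-\mathbf A^T\mathbf A\succeq0$, the Schur product theorem shows that it is at most $\Lambda\mathbf I$. Hence

$$\Big\|\sum_iu_ir_i\Big\|^2\le\Lambda\sum_m\sum_iu_i^2r_{im}^2\le e^{10\theta}\Lambda\varepsilon(\gamma)|\mathbf u|^2.\quad■$$

**Proof of the upper bounds in Theorem 1(i) and (iii).** By Proposition 1, it suffices to bound $\mathcal I/\mathcal I_0$. Put $\mathbf w=\mathbf R^{-1}\mathbf f$ and $\mathbf u=\mathbf A^T\mathbf w$. Then $\mathbf f=\mathbf w+\mathbf A\mathbf u$, $|\mathbf w|^2+|\mathbf u|^2=\mathcal I_0$ and $|\mathbf u|^2\le\Lambda|\mathbf w|^2$. By Lemma 3 and the characterisation of the score,

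$$S=E\Big[\mathbf w^T\mathbf n+\sum_iu_i\rho_i\Bigm|\boldsymbol\eta\Big]=\mathbf w^T\boldsymbol\eta+E\Big[\sum_iu_i(\rho_i-x_i)\Bigm|\boldsymbol\eta\Big].$$

The two terms on the right are orthogonal, because $E[S\,\mathbf w^T\boldsymbol\eta]=\mathcal I_0=E(\mathbf w^T\boldsymbol\eta)^2$. Thus

$$\mathcal I-\mathcal I_0=\Big\|E\Big[\sum_iu_i(\rho_i-x_i)\Bigm|\boldsymbol\eta\Big]\Big\|^2,\qquad|\mathbf u|^2\le\frac{\Lambda}{1+\Lambda}\mathcal I_0. \tag{12}$$

For $\gamma\le\gamma_0$, Lemma 3 now gives

$$\sqrt{\mathcal I/\mathcal I_0-1}\le\big(\tfrac12\sqrt{\kappa+2}+\alpha\big)\sqrt\gamma+e^{5\theta}\sqrt{\Lambda\varepsilon(\gamma)}. \tag{13}$$

Taking $B=\theta=1$ proves (i) for $\gamma\le\gamma_0$. On $[\gamma_0,1]$ the function $\varepsilon$ is bounded below by a positive constant, so $\mathcal I\le|\mathbf f|^2\le(1+\Lambda)\mathcal I_0$ suffices.

In regime (iii), (13) bounds $\mathcal I/\mathcal I_0-1$ by $(e^{10\theta}+o(1))\Lambda\varepsilon(\gamma)$ for every fixed $\theta>0$. Letting $\theta\to0$ completes the proof. ■

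### D. The sharp constant for skewness

The first term of (13) would give $(\kappa+2)/4$ in part (ii). Keeping the conditional expectation in (12) saves a factor of two.

**Lemma 4.** *If $\gamma\to0$ and $\gamma\log\Lambda\to0$, then uniformly over models satisfying (2) and over $\mathbf t\in\mathbb R^q$,*

$$\Big\|E\Big[\sum_it_ix_i\,\mathbf a_i^T\mathbf n\Bigm|\boldsymbol\eta\Big]\Big\|^2\le\big(\tfrac12+o(1)\big)\gamma|\mathbf t|^2.$$

**Proof.** Let $\Phi=\varphi(\boldsymbol\eta)$ for a test function $\varphi$, with $\|\Phi\|=1$. Define

$$\mathbf M=E\nabla^2\varphi(\boldsymbol\eta)=E[(\mathbf n\mathbf n^T-\mathbf I)\Phi],\qquad\mathbf U=E[\mathbf x\mathbf n^T\Phi]=E[\mathbf x\nabla\varphi(\boldsymbol\eta)^T].$$

Let $W_{il}=E[x_ix_l\Phi]$ for $i\ne l$, and $W_{ii}=0$. Bessel's inequality gives

$$\|\mathbf M\|_F^2+2\|\mathbf U\|_F^2+\|\mathbf W\|_F^2\le2. \tag{14}$$

We first compare $\mathbf U$ with $\mathbf A^T\mathbf M$ and $\mathbf W$ with $\mathbf A^T\mathbf M\mathbf A$. Split $\mathbf n=\mathbf n'+\mathbf n''$ into independent $\mathcal N(0,\mathbf I/2)$ vectors. Apply Lemma 3, with $B=\theta=1$, to $\sqrt2(\mathbf A\mathbf x+\mathbf n')$, whose parameters are $2\gamma$ and $2\Lambda$. It represents $\partial_{\mathbf a_i}$ by

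$$\rho_i'=x_i+\zeta_i'(x_i,\mathbf n')+r_i'(\mathbf n'),\qquad E[\zeta_i'\mid\mathbf n']=0.$$

Both $(\zeta_i')$ and $(r_i')$ have bound $\delta$, where $\delta^2=C(\gamma+\Lambda\varepsilon(2\gamma))\to0$. Define $\rho_i''=x_i+\zeta_i''+r_i''$ in the same way from $\mathbf n''$.

For two independent families, the Gram matrix of their pairwise products is a Kronecker product, so their bounds multiply. Integration by parts in $\mathbf n''$ gives

$$(\mathbf A^T\mathbf M-\mathbf U)_{ij}=E[(\zeta_i'+r_i')\,2n_j''\,\Phi].$$

It follows that $\|\mathbf A^T\mathbf M-\mathbf U\|_F\le C\delta$.

For $i\ne l$, use the conditional identity of Lemma 3 first in $(x_i,\mathbf n')$ and then in $(x_l,\mathbf n'')$. This gives

$$(\mathbf A^T\mathbf M\mathbf A-\mathbf W)_{il}=E[(\rho_i'\rho_l''-x_ix_l)\Phi].$$

The difference on the right expands into eight families of products, indexed by $i\ne l$. Each has bound $C\delta$:

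- If a factor is $r'$ or $r''$, the two factor families are independent, so their bounds multiply.
- Otherwise, given $(\mathbf n',\mathbf n'')$, the factors are centred functions of $x_i$ and $x_l$. Products with different unordered pairs $\{i,l\}$ are then orthogonal. Each product has norm at most $C\delta$, since its two factors are independent.

On the diagonal, $\sum_i(\mathbf a_i^T\mathbf M\mathbf a_i)^2\le\gamma\|\mathbf A^T\mathbf M\|_F^2\le C\gamma$. Hence $\|\mathbf A^T\mathbf M\mathbf A-\mathbf W\|_F=o(1)$, and (14) yields

$$\|\mathbf R^{1/2}\mathbf M\mathbf R^{1/2}\|_F^2=\|\mathbf M\|_F^2+2\|\mathbf A^T\mathbf M\|_F^2+\|\mathbf A^T\mathbf M\mathbf A\|_F^2\le2+o(1). \tag{15}$$

Put $\mathbf b_i=\mathbf R^{-1/2}\mathbf a_i$. Since $\lambda/(1+\lambda)^2\le1/4$ for all $\lambda\ge0$,

$$\sum_l(\mathbf b_i^T\mathbf b_l)^2=\mathbf a_i^T\mathbf R^{-1}\mathbf A\mathbf A^T\mathbf R^{-1}\mathbf a_i\le\gamma/4.$$

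This bounds the row sums of the Gram matrix of the $\mathbf b_i\mathbf b_i^T$, so $\|\sum_it_i\mathbf b_i\mathbf b_i^T\|_F^2\le\gamma|\mathbf t|^2/4$. Finally,

$$E\Big[\Phi\sum_it_ix_i\mathbf a_i^T\mathbf n\Big]=\Big\langle\mathbf R^{1/2}\mathbf M\mathbf R^{1/2},\sum_it_i\mathbf b_i\mathbf b_i^T\Big\rangle+O(\delta\sqrt\gamma\,|\mathbf t|).$$

By (15), this is at most $(1+o(1))\sqrt{\gamma/2}\,|\mathbf t|$. Test functions are dense in $L^2$, so the lemma follows. ■

**Proof of the upper bound in Theorem 1(ii).** Apply Lemma 4 in (12) with $t_i=\mu_iu_i/2$, and bound the other two families by Lemma 3. In this regime $\Lambda\varepsilon(\gamma)=o(\gamma)$. For fixed $B$ and $\theta$, we obtain

$$\frac{\mathcal I}{\mathcal I_0}-1\le\frac{\Lambda\gamma}{1+\Lambda}\Big(\sqrt{\frac{\kappa+2}8}+\alpha+o(1)\Big)^2.$$

Choosing first $B$ and then $\theta$ large makes $\alpha$ arbitrarily small. Together with (3), this completes the proof of Theorem 1. ■
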